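# Adversarial Observability and Performance Trade-offs: Global Bounds, Exact Growth Rate, and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far static state feedback can reduce the observability of an adversary's sensors when the linear-quadratic cost may exceed its optimum by at most $\lambda$. The system is controllable, and the cost weights and initial covariance are positive definite. Fotiadis and Topcu bounded this trade-off for the trace of the observability Gramian and, for small $\lambda$, for the trace of the inverse of its $\epsilon$-regularization. We give tighter closed-form bounds that hold for all $\lambda$ and are attained in every state dimension. For the inverse metric with fixed $\epsilon$, we then determine the exact linear growth rate as $\lambda\to\infty$. The rate does not depend on the state matrix if there are at least two independent inputs, and it carries a minimum-phase factor if there is one. Finally, for every fixed $\alpha<1$, we prove that approximating the optimal inverse metric within a factor $\epsilon^{-\alpha}$ is strongly NP-hard.

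## I. Introduction

A feedback gain determines both the cost of regulating a system and how much of its state is visible to an outside observer. An operator who is being watched may therefore give up some performance in exchange for concealment, and needs to know how much concealment a given loss can buy.

One line of work treats concealment as an exact loss of observability. It assigns closed-loop eigenvectors that the sensors cannot see [2], [3], or measures the distance to an unobservable system [4]. These approaches do not express the price of concealment in terms of the control cost.

Fotiadis and Topcu [1] did so using Gramian metrics [5], [6]. They optimize the trace of the closed-loop observability Gramian, or of its regularized inverse, under a performance budget $\lambda$. Their Theorem 1, which is the closest prior result and the best we know of, bounds both optimal values. Its first bound can lose a factor equal to the state dimension, and its second holds only for small $\lambda$. For large $\lambda$, they give a separate estimate whose slope is inversely proportional to the regularization parameter $\epsilon$. They solve the first problem by a semidefinite program (SDP), but obtain only stationary points for the second.

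We strengthen these limits in the same setting, namely controllable dynamics, positive definite weights and covariance, and static gains. Theorem 1 improves both bounds, makes the second global, and cannot be improved as a function of its constants. Theorem 2 finds the exact asymptotic slope of the inverse-Gramian trade-off for every plant and every fixed $\epsilon$. Theorem 3 shows that, unless P = NP, no polynomial-time lower bound on this trade-off is accurate within a factor $\epsilon^{-\alpha}$, $\alpha<1$, on all instances. The hard instances have a growing number of inputs and outputs.

Several of our tools are classical. We use a two-time-scale analysis of high-gain feedback [7], a simultaneous diagonalization in the style of Fuchs and Caves [8], and the Motzkin–Straus theorem [9]. Hardness is known for bounded-gain [10] and unconstrained [11], [12] output-feedback stabilization, whereas our gains have access to the full state. Rotations with well-separated frequencies, which we use to decouple a Lyapunov equation, also appear in [12].

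*Notation:* We write $|x|$ for the Euclidean norm, and $\|X\|$, $\|X\|_F$, $\|X\|_*$ for the operator, Frobenius, and nuclear norms. For symmetric $X$, $\underline\lambda(X)$ is the least eigenvalue and $\kappa(X)$ the condition number. We set $t_+=\max\{t,0\}$ and
$$\rho(t):=(\sqrt{1+t}+\sqrt t)^2 .$$
For $r>0$, the inequality $r-1\le2\sqrt{tr}$ implies $r\le\rho(t)$, and it is an equality at $r=\rho(t)$.

## II. Problem Formulation

### A. Operator and Adversary Models

Consider the system
$$\dot x=Ax+Bu,\qquad x(0)\sim\mathcal N(0,V),\qquad x\in\mathbb R^n .$$
The operator applies $u=Kx$, and the adversary measures $Cx$. A stabilizing gain incurs the cost $\mathbb E\int_0^\infty(x^TQx+u^TRu)\,dt=\mathrm{tr}(PV)$, where
$$(A+BK)^TP+P(A+BK)+Q+K^TRK=0 .$$

**Assumption 1.** The pair $(A,B)$ is controllable, $Q,R,V\succ0$, and $C\ne0$.

This assumption holds throughout. Let $K^\star=-R^{-1}B^TP^\star$ be the optimal gain, where $P^\star$ is the stabilizing Riccati solution, and let $A_\star=A+BK^\star$.

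### B. Control Design Problems

A gain is *feasible* if it is stabilizing and its *loss* $\mathrm{tr}((P-P^\star)V)$ is at most $\lambda\ge0$. For $\epsilon>0$, let $W_\epsilon$ solve
$$(A+BK)^TW_\epsilon+W_\epsilon(A+BK)+C^TC+\epsilon I=0,$$
and let $W$ solve the same equation with $\epsilon=0$. The two problems of [1] are as follows.

**Problem 1.** Find $J_1(\lambda):=\inf\mathrm{tr}(WV)$ over feasible gains.

**Problem 2.** Find $J_2(\lambda):=\inf\big(-\mathrm{tr}(W_\epsilon^{-1}V^{-1})\big)$ over feasible gains.

We will mostly work with the normalized quantities
$$\bar A=V^{-1/2}A_\star V^{1/2},\quad \bar B=V^{-1/2}BR^{-1/2},\quad \Delta=R^{1/2}(K-K^\star)V^{1/2},$$
$$F=\bar A+\bar B\Delta,\qquad M_1=V^{1/2}C^TCV^{1/2},\qquad M_2=M_1+\epsilon V .$$
The usual completion of squares, as in the proof of [1, Lemma 1], shows that $\tilde P=V^{1/2}(P-P^\star)V^{1/2}\succeq0$ satisfies
$$F^T\tilde P+\tilde PF+\Delta^T\Delta=0. \tag{1}$$
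Define $S$, $W_1$, $W_2$ by
$$FS+SF^T+I=0,\qquad F^TW_i+W_iF+M_i=0, \tag{2}$$
and set $Y=W_2^{-1}$. The loss equals $\mathrm{tr}\,\tilde P=\mathrm{tr}(\Delta S\Delta^T)$. The two objectives equal $\mathrm{tr}\,W_1=\mathrm{tr}(M_1S)$ and $-\mathrm{tr}\,Y$. From (2) we also obtain
$$FY+YF^T+YM_2Y=0,\qquad \mathrm{tr}(YM_2)=-2\,\mathrm{tr}\,F=\mathrm{tr}(S^{-1}). \tag{3}$$
A superscript $0$ denotes evaluation at $K=K^\star$.

### C. Existing Bounds

Let $Z^\star=V^{1/2}S^0V^{1/2}$, and let $U^\star$ solve $A_\star^TU^\star+U^\star A_\star+I=0$. Put
$$\nu=\underline\lambda(Z^\star)\underline\lambda(R),\quad a=\|Z^\star\|\|V^{-1}\|\|B\|/\nu,\quad f=a\lambda+\sqrt{a^2\lambda^2+\lambda/\nu},$$
$$g_1=2\,\mathrm{tr}(Z^\star)\|V^{-1}\|\|B\|f,\qquad g_2=\frac{2\kappa(V)\|V\|\|B\|\|U^\star\|\,\mathrm{tr}(W_\epsilon^0)\,|J_2(0)|\,f}{1-2\,\mathrm{tr}(U^\star)\|B\|f}.$$
Theorem 1 of [1] gives
$$J_1(\lambda)\ge\frac{J_1(0)}{1+g_1},\qquad J_2(\lambda)\ge\frac{J_2(0)}{1-g_2}, \tag{4}$$
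where the second bound requires $\lambda$ small enough that $0\le g_2<1$. Proposition 2 of [1] adds that, for all $\lambda$,
$$J_2(\lambda)\ge-2\,\mathrm{tr}(V^{-1})(\|A_\star\|+\|B\|f)/\epsilon. \tag{5}$$

**Remark 1.** We quote $g_2$ from the last line of the proof in [1]. The printed statement has $\mathrm{tr}((W^0_\epsilon)^{-1})$ in place of $|J_2(0)|$. The two agree when $V=I$.

## III. Limits of the Observability and Performance Trade-off

This section first improves (4) and then finds the optimal slope for a bound of the form (5).

### A. Global Lower Bounds

Let $N_i$ solve $\bar A^TN_i+N_i\bar A+W_i^0\bar B\bar B^TW_i^0=0$, and let $\beta=\|\bar B^TW_2^0M_2^{-1/2}\|$. Define
$$\theta_1=\|\bar B\|^2\|S^0\|,\quad \omega_1=\frac{\mathrm{tr}\,N_1}{(\mathrm{tr}\,W_1^0)^2},\quad \theta_2=\frac{\beta^2\|Y^0\|^2}{\mathrm{tr}\,Y^0},\quad \omega_2=\|N_2\|\|Y^0\|^2,$$
$$\phi_i(\lambda)=\max\Big\{\frac1{\rho(\theta_i\lambda)},\ \big(1-\sqrt{\omega_i\lambda}\big)_+^2\Big\}>0 .$$
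We begin with a bound on the whole matrix $S$.

**Lemma 1.** Every feasible gain satisfies $S\succeq S^0/\rho(\theta_1\lambda)$.

*Proof.* Let $r=\max_{\xi\ne0}\xi^TS^0\xi/\xi^TS\xi$, and let $\xi$ attain the maximum. By (2),
$$F(S-S^0)+(S-S^0)F^T+\bar B\Delta S^0+S^0\Delta^T\bar B^T=0 .$$
The matrix $X=\int_0^\infty e^{F^Tt}\xi\xi^Te^{Ft}dt\succeq0$ has trace $\xi^TS\xi$. Hence
$$(r-1)\,\xi^TS\xi=-2\,\mathrm{tr}(X\bar B\Delta S^0)\le2\,\xi^TS\xi\,\|\bar B\|\|\Delta S^0\| .$$
Since $S^0\preceq rS$, we have $\|\Delta S^0\|^2\le\|S^0\|\,\mathrm{tr}(\Delta S^0\Delta^T)\le\|S^0\|r\lambda$. Thus $r-1\le2\sqrt{\theta_1\lambda r}$, which gives $r\le\rho(\theta_1\lambda)$. ∎

**Theorem 1.** For all $\lambda\ge0$,
$$J_1(\lambda)\ge\phi_1(\lambda)J_1(0),\qquad J_2(\lambda)\ge J_2(0)/\phi_2(\lambda). \tag{6}$$

*Proof.* Fix a feasible gain. Lemma 1 gives $\mathrm{tr}(M_1S)\ge J_1(0)/\rho(\theta_1\lambda)$.

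For the remaining three estimates, take a unit vector $\xi$ and set
$$x=e^{Ft}\xi,\quad x^0=e^{\bar At}\xi,\quad w=\xi^TW_i\xi,\quad w^0=\xi^TW_i^0\xi,\quad p=\xi^T\tilde P\xi=\int_0^\infty|\Delta x|^2dt .$$
We have $\frac d{dt}(x^TW_i^0x^0)=-x^TM_ix^0+(\Delta x)^T\bar B^TW_i^0x^0$. Integration and the Cauchy–Schwarz inequality yield
$$w^0\le\sqrt{ww^0}+\sqrt{p\,\xi^TN_i\xi}. \tag{7}$$

For $i=1$, sum (7) over an orthonormal basis and apply Cauchy–Schwarz again:
$$\mathrm{tr}\,W_1^0\le\sqrt{\mathrm{tr}\,W_1\,\mathrm{tr}\,W_1^0}+\sqrt{\lambda\,\mathrm{tr}\,N_1}.$$
This completes the first bound in (6).

For $i=2$, divide (7) by $w^0$ and use $p\le\lambda$ and $1/w^0\le\|Y^0\|$. We get $W_2\succeq(1-\sqrt{\omega_2\lambda})_+^2W_2^0$, and therefore $(1-\sqrt{\omega_2\lambda})_+^2\,\mathrm{tr}\,Y\le\mathrm{tr}\,Y^0$.

Finally, integrating $\frac d{dt}(x^TW_2^0x)=-x^TM_2x+2(\Delta x)^T\bar B^TW_2^0x$ gives $w^0\le w+2\beta\sqrt{pw}$. Solving this quadratic inequality and using $1/w^0\le\xi^TY^0\xi\le\|Y^0\|$, we find
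$$\frac1{\sqrt w}\le\frac{\sqrt{w^0+\beta^2p}+\beta\sqrt p}{w^0}\le\sqrt{\xi^TY^0\xi+\beta^2\|Y^0\|^2p}+\beta\|Y^0\|\sqrt p .$$
Let $\xi$ range over an orthonormal eigenbasis of $W_2$. The values of $1/w$ then sum to $\mathrm{tr}\,Y$, and those of $p$ sum to at most $\lambda$. By the triangle inequality in $\mathbb R^n$,
$$\sqrt{\mathrm{tr}\,Y}\le\sqrt{\mathrm{tr}\,Y^0+\beta^2\|Y^0\|^2\lambda}+\beta\|Y^0\|\sqrt\lambda=\sqrt{\rho(\theta_2\lambda)\,\mathrm{tr}\,Y^0}.\qquad∎$$

We next compare (6) with (4) and with the true values.

**Proposition 1.** The following statements hold.

1. For $\lambda>0$, we have $\phi_1(\lambda)\ge1/(1+g_1)$, strictly if $n\ge2$. Also, $\phi_2(\lambda)>1-g_2$ whenever $0<g_2<1$.
2. For every $n$, each bound in (6) is an equality for all $\lambda$ on some plant of dimension $n$.
3. For every plant, $J_1(\lambda)=\phi_1(\lambda)J_1(0)+O(\lambda)$ as $\lambda\to0$.

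*Proof.* For item 1, direct expansion gives $2a\nu f=\rho(a^2\nu\lambda)-1$, so
$$g_1=\frac{\mathrm{tr}\,Z^\star}{\|Z^\star\|}\big(\rho(a^2\nu\lambda)-1\big).$$
Moreover, $\theta_1\le\|V^{-1}\|^2\|B\|^2\|Z^\star\|/\underline\lambda(R)=a^2\nu/\kappa(Z^\star)$. This proves the first comparison.

For the second, the integral formula for $N_2$ gives
$$\|N_2\|\le\|V\|\|U^\star\|\|W_\epsilon^0\|^2\|B\|^2/\underline\lambda(R).$$
Since $\mathrm{tr}\,Z^\star=\mathrm{tr}(U^\star V)$, we have $\underline\lambda(Z^\star)\le\|U^\star\|\|V\|$. Hence $\lambda\le\nu f^2\le\underline\lambda(R)\|U^\star\|\|V\|f^2$. Together with $\|Y^0\|\le|J_2(0)|$, these inequalities give $2\sqrt{\omega_2\lambda}\le g_2$. Thus $\phi_2\ge(1-g_2/2)^2>1-g_2$.

For item 2, take $A=0$ and $B=Q=R=V=I$, so that $K^\star=-I$. If $C=[1\ 0\cdots0]$, then $\theta_1=1/2$. The gain $-\mathrm{diag}(r,1,\dots,1)$ with $r=\rho(\lambda/2)$ has loss $(r-1)^2/(2r)=\lambda$ and objective $J_1(0)/r$. If $C=I$, then $\theta_2=1/(2n)$. The gain $-rI$ with $r=\rho(\lambda/(2n))$ has loss $\lambda$ and objective $rJ_2(0)$.

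For item 3, if $N_1=0$ then $\phi_1\equiv1$ and $J_1$ is constant. Otherwise, $\Delta=-t\bar B^TW_1^0$ has loss $t^2\,\mathrm{tr}\,N_1+O(t^3)$ and objective $J_1(0)-2t\,\mathrm{tr}\,N_1+O(t^2)$. Thus $J_1(\lambda)\le(1-2\sqrt{\omega_1\lambda})J_1(0)+O(\lambda)$, which matches (6). ∎

### B. Exact Growth Rate for Problem 2

Define
$$c:=\max_{\bar Bu\ne0}\frac{|\bar Bu|^4}{|u|^2\,u^T\bar B^TM_2\bar Bu}=\max_{Bu\ne0}\frac{(u^TB^TV^{-1}Bu)^2}{(u^TRu)\,(|CBu|^2+\epsilon|Bu|^2)}. \tag{8}$$
Call $z\in\mathbb R^n$ *minimum phase* if the row vector $z^T(sI-\bar A)^{-1}\bar B$ is nonzero whenever $\mathrm{Re}\,s\ge0$. When the range of $\bar B$ is spanned by one vector $b$, also define
$$\chi:=\sup\Big\{\frac{(z^Tb)^2}{|z|^2|b|^2}:\ z\text{ is minimum phase}\Big\}.$$

Projecting the columns of $\Delta$ onto $(\ker\bar B)^\perp$ preserves $F$ and does not increase the loss. We may therefore assume that $\bar B$ has full column rank $m=\mathrm{rank}\,B$. Put
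$$\bar B^+=(\bar B^T\bar B)^{-1}\bar B^T,\quad \Pi=\bar B\bar B^+,\quad \Pi'=I-\Pi,\quad D=\Pi+\tfrac12\Pi' .$$
In this subsection, constants in $O(\cdot)$ may depend on the plant, the weights, and $\epsilon$, but not on the gain or on $\lambda$. We use Douglas's lemma [13]: if $|Xx|\le|X'x|$ for all $x$, then $X=UX'$ for some $U$ with $\|U\|\le1$.

The first step factors an arbitrary gain through a positive definite matrix whose trace is controlled by the loss.

**Lemma 2.** For a stabilizing gain, let $q=\mathrm{tr}(\Pi'\tilde P)$ and $\sigma=\sqrt{1+q}$. There exist $H\succeq\sigma I$ and $\Gamma$ with $\|\Gamma\|\le2$ such that
$$\Delta=H\bar B^T\Gamma D^{-1/2}+O(\sigma),\qquad \mathrm{tr}\,H\le\mathrm{tr}\,\tilde P-q/2+O(\sigma).$$

*Proof.* By (1), for every $x$,
$$|(\Delta+\bar B^T\tilde P)x|^2=|\bar B^T\tilde Px|^2-2x^T\tilde P\Pi\bar Ax-2x^T\tilde P\Pi'\bar Ax .$$
Since $\tilde P\succeq0$ and $\|\Pi'\tilde P\Pi'\|\le q$,
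$$-2x^T\tilde P\Pi'\bar Ax\le x^T\tilde Px+q\|\bar A\|^2|x|^2,\qquad x^T\tilde Px\le2x^T\tilde P\Pi x+q|x|^2 .$$
The second inequality follows by expanding $(x-\Pi x)^T\tilde P(x-\Pi x)$. Substituting $\Pi=\bar B\bar B^+$ and completing the square gives
$$|(\Delta+\bar B^T\tilde P)x|^2\le|(\bar B^T\tilde P+\bar B^+(I-\bar A))x|^2+q(1+\|\bar A\|^2)|x|^2 .$$
Apply Douglas's lemma with the two maps on the right stacked. It yields $\Delta=(U-I)\bar B^T\tilde P+O(\sigma)$ with $\|U\|\le1$.

Now replace $\tilde P$ by $X=\tilde P+I$, and multiply $U$ by $1-1/(2\|X\|)$. These changes contribute $O(1)$, so
$$\Delta=L+O(\sigma),\qquad L=(U-I)\bar B^TX,\qquad\|U\|<1 .$$
In particular,
$$L^TL+L^T\bar B^TX+X\bar BL=X\bar B(U^TU-I)\bar B^TX\preceq0. \tag{9}$$
Multiplying (9) by $\bar B^T$ and $\bar B$ gives a strict Lyapunov inequality for $L\bar B$, with Lyapunov matrix $\bar B^TX\bar B\succ0$. So $L\bar B$ is Hurwitz, and there is $H_0\succeq0$ with
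$$L\bar BH_0+H_0\bar B^TL^T+LDL^T=0. \tag{10}$$
Along $\dot x=\bar BLx$, (9) gives $\frac d{dt}x^TXx\le-|Lx|^2$. Since $e^{L\bar Bt}L=Le^{\bar BLt}$,
$$\mathrm{tr}\,H_0=\int_0^\infty\|Le^{\bar BLt}D^{1/2}\|_F^2\,dt\le\mathrm{tr}(XD)\le\mathrm{tr}\,\tilde P-q/2+n .$$
Because $D^{1/2}\bar B=\bar B$, (10) can be written as
$$(LD^{1/2}+H_0\bar B^T)(LD^{1/2}+H_0\bar B^T)^T=(H_0\bar B^T)(H_0\bar B^T)^T .$$
Douglas's lemma, applied to the transposes, gives $LD^{1/2}=H_0\bar B^T\Gamma$ with $\|\Gamma+I\|\le1$. Take $H=H_0+\sigma I$. ∎

The second step extends the vector inequality behind (8) to matrices of full rank.

**Lemma 3.** Every $m\times m$ matrix $X\succ0$ satisfies $\mathrm{tr}(\bar BX\bar B^T)\le\sqrt c\,\|X\bar B^TM_2^{1/2}\|_*$.

*Proof.* Let $\hat M=\bar B^TM_2\bar B$ and $T=(X\hat MX)^{1/2}$, so that the nuclear norm equals $\mathrm{tr}\,T$. Choose an invertible $E$, with columns $u_i$, such that $X=EE^T$ and $T=E\Lambda E^T$, where $\Lambda=\mathrm{diag}(t_i)\succ0$. From $X\hat MX=T^2$ we get $E^T\hat ME=\Lambda E^TE\Lambda$, so $u_i^T\hat Mu_i=t_i^2|u_i|^2$. By (8), $|\bar Bu_i|^2\le\sqrt c\,t_i|u_i|^2$. Summing over $i$ proves the claim. ∎

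The third step constructs gains that match the resulting bound.

**Lemma 4.** Fix a minimum-phase $z$ and a vector $b=\bar Bu$ with $z^Tb\ne0$. As $\lambda\to\infty$,
$$J_2(\lambda)\le-\frac{4(z^Tb)^2|b|^2}{|z|^2|u|^2\,b^TM_2b}\,\lambda+O(1),$$
where the constant may also depend on $z$ and $u$.

*Proof.* Scale $z$ so that $z^Tb=1$, and let $\Theta=I-bz^T$, a projection onto $z^\perp$. The pair $(\Theta\bar A,\Theta\bar B)$ is stabilizable on $z^\perp$. Otherwise, the Hautus test gives $\eta\ne0$ and $\mathrm{Re}\,s\ge0$ such that $\eta^T\bar B=0$ and $\eta^T(sI-\bar A)$ vanishes on $z^\perp$. As $\bar A$ is Hurwitz, the latter row is a nonzero multiple of $z^T$. Then $z^T(sI-\bar A)^{-1}\bar B=0$, a contradiction.

Choose $\Delta_0$ so that $\Theta F_0$ is Hurwitz on $z^\perp$, where $F_0=\bar A+\bar B\Delta_0$. Set $\Delta=\Delta_0-kuz^T$ with $k$ large. Then $F/k=-bz^T+F_0/k$, and $-1$ is a simple eigenvalue of $-bz^T$. Hence $F$ has a simple real eigenvalue $-k+O(1)$, with right and left eigenvectors $b_k=b+O(1/k)$ and $z_k=z+O(1/k)$.

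On the complementary invariant subspace $z_k^\perp$, we have $z^Tx=O(|x|/k)$. On that subspace, therefore,
$$\Delta x=O(|x|),\qquad\Theta x=x+O(|x|/k),\qquad\Theta Fx=\Theta F_0\Theta x+O(|x|/k).$$
So $F$ is exponentially stable on $z_k^\perp$, uniformly for large $k$. For some $\alpha_0>0$ independent of $k$,
$$\Delta e^{Ft}=(-kuz^T+O(1))\,e^{-(k+O(1))t}+O(e^{-\alpha_0t}).$$
The loss is thus $\int_0^\infty\|\Delta e^{Ft}\|_F^2dt=k|u|^2|z|^2/2+O(1)$. Since $b_k$ is an eigenvector,
$$\mathrm{tr}\,Y\ge\frac{|b_k|^2}{b_k^TW_2b_k}=\frac{2k|b|^2}{b^TM_2b}+O(1).$$
A feasible choice $k=2\lambda/(|u|^2|z|^2)-O(1)$ finishes the proof. ∎

**Theorem 2.** Fix $\epsilon>0$.

1. There is a constant $c_0$, independent of $\lambda$, such that $J_2(\lambda)\ge-4c\lambda-c_0$ for all $\lambda\ge0$.
2. If $\mathrm{rank}\,B\ge2$, then $\lim_{\lambda\to\infty}J_2(\lambda)/\lambda=-4c$.
3. If $\mathrm{rank}\,B=1$, then $\lim_{\lambda\to\infty}J_2(\lambda)/\lambda=-4c\chi$, and $0<\chi\le1$.
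4. If $\bar Bu$ is minimum phase for some maximizer $u$ of the first quotient in (8), then $J_2(\lambda)+4c\lambda$ is bounded on $[0,\infty)$. This always applies when $\mathrm{rank}\,B=n$.

*Proof.* For item 1, fix a feasible gain. Multiply the matrix equation in (3) on both sides by $\Pi'$ and take the trace. Since $\Pi'F=\Pi'\bar A$,
$$\underline\lambda(M_2)\|Y\Pi'\|_F^2\le2\|\bar A\|_F\|Y\Pi'\|_F .$$
Therefore
$$Y\Pi'=O(1),\qquad Y=\Pi Y\Pi+O(1). \tag{11}$$
Let $G=\bar B^+YM_2^{1/2}$. Lemma 3 with $X=\bar B^+Y\bar B^{+T}$, together with (11), gives
$$\mathrm{tr}\,Y\le\sqrt c\,\|G\|_*+O(1). \tag{12}$$

By Lemma 2, $\bar B^+F=H\bar B^T\Gamma D^{-1/2}+EM_2^{1/2}$ for some $E=O(\sigma)$. Multiplying (3) by $\bar B^+$ and $\bar B^{+T}$ yields
$$(G+E)(G+E)^T=EE^T-\Xi-\Xi^T,\qquad \Xi=H\bar B^T\Gamma D^{-1/2}Y\bar B^{+T}.$$
Take the trace against $H^{-1}\preceq I/\sigma$. Since $D^{-1/2}Y=Y+O(1)$ by (11), and $\|\Gamma\|\le2$,
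$$\|H^{-1/2}(G+E)\|_F^2=O(\sigma)-2\,\mathrm{tr}(\Pi\Gamma D^{-1/2}Y)\le4\,\mathrm{tr}\,Y+O(\sigma).$$
Using $\|X_1X_2\|_*\le\|X_1\|_F\|X_2\|_F$ and $t_1t_2\le2t_1^2+t_2^2/8$, we obtain
$$\sqrt c\,\|G+E\|_*\le\sqrt{c\,\mathrm{tr}\,H}\;\|H^{-1/2}(G+E)\|_F\le2c\,\mathrm{tr}\,H+\tfrac12\mathrm{tr}\,Y+O(\sigma).$$
Combining this with (12) and Lemma 2,
$$\mathrm{tr}\,Y\le4c\,\mathrm{tr}\,H+O(\sigma)\le4c\lambda-2cq+O(\sqrt{1+q}).$$
The sum of the last two terms is bounded above over $q\ge0$. This proves item 1.

Item 4 follows from item 1, Lemma 4 with $z=\bar Bu$, and $J_2\le0$. When $\mathrm{rank}\,B=n$, every nonzero $z$ is minimum phase.

For item 2, it suffices to show that minimum-phase vectors are dense, since we can then let $z\to\bar Bu$ in Lemma 4 for a maximizing $u$. If $z$ is not minimum phase, there are $s$ and $\eta$ with $\eta^T\bar B=0$ and $\eta^T(sI-\bar A)=z^T$. These relations are preserved by state feedback and by changes of state and input coordinates. By Brunovský's theorem [14], such operations turn the pair into $m$ integrator chains, of lengths $n_i\ge1$.

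In those coordinates, let $x_i(s)$ equal $(1,s,\dots,s^{n_i-1})^T$ on chain $i$ and zero elsewhere. Then $(sI-\bar A)x_i(s)$ lies in the range of $\bar B$, so $z^Tx_1(s)=z^Tx_2(s)=0$. The coefficients of these two polynomials are disjoint sets of coordinates of $z$. They therefore have no common root for a dense set of $z$.

For item 3, write $\bar B=b$, so that $c=|b|^4/b^TM_2b$. Let $p_z(s)=z^T\mathrm{adj}(sI-\bar A)b$. By controllability, $z\mapsto p_z$ is a linear bijection onto the real polynomials of degree below $n$, and the coefficient of $s^{n-1}$ is $z^Tb$. The vector $z$ is minimum phase exactly when $p_z$ has no root with $\mathrm{Re}\,s\ge0$. Choosing $p_z=(s+1)^{n-1}$ shows that $\chi>0$. Lemma 4 gives $\limsup J_2(\lambda)/\lambda\le-4c\chi$.

Conversely, take any $\lambda_j\to\infty$ and feasible $\Delta_j$. By (1), $\|\Delta_j\|^2\le2\lambda_j(\|\bar A\|+|b|\|\Delta_j\|)$, so $\Delta_j/\lambda_j$ is bounded. Along a subsequence, $\Delta_j/\lambda_j\to-z^T$ and $\tilde P_j/\lambda_j\to X$ with $0\preceq X\preceq I$. The trace identity in (3) and (11) give
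$$\mathrm{tr}\,Y_j/\lambda_j\to2c\,z^Tb/|b|^2 .$$
We must show that this limit is at most $4c\chi$, and may assume $z^Tb>0$.

Dividing (1) by $\lambda_j^2$ gives $zz^T=zb^TX+Xbz^T$ in the limit, so $Xb=z/2$. From $|Xb|^2\le b^TXb$ we get $|z|^2\le2z^Tb$. The limit is therefore at most $4c(z^Tb)^2/(|z|^2|b|^2)$.

Also, $\det(sI-F_j)/\lambda_j\to p_z(s)\not\equiv0$ locally uniformly. By Hurwitz's theorem on zeros of limits, $p_z$ has no root with $\mathrm{Re}\,s>0$. The polynomials $p_z(s+t)$, $t\downarrow0$, thus correspond to minimum-phase vectors that converge to $z$. Hence $(z^Tb)^2/(|z|^2|b|^2)\le\chi$. ∎

**Remark 2.** To leading order, a large budget is best spent on a rank-one high-gain term. With two or more independent inputs, the rate depends on neither $A$ nor $Q$. If $\ker CB=\ker B$, the rate stays bounded as $\epsilon\to0$, whereas the slope of (5) always diverges. The offset $c_0$ does depend on $\epsilon$, and we have not optimized it.

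## IV. Computational Limits for Problem 2

The value $J_1(\lambda)$ is given by an SDP [1, Theorem 2]. We now show that $J_2(\lambda)$ is hard even to estimate. In this section, all constants in $O(\cdot)$ are absolute, and matrix errors are in operator norm unless stated otherwise.

We reduce from the NP-complete clique problem. Fix a graph with $d$ vertices and $r\ge1$ edges, and a target size $2\le k\le d$. For a unit vector $v\in\mathbb R^d$, let $g(v)=\sum v_i^2v_j^2$, summed over the edges $\{i,j\}$. The Motzkin–Straus theorem [9] states that $\max g=\frac12(1-1/w)$, where $w$ is the size of a largest clique.

For each edge $\{i,j\}$, $i<j$, and each sign, define $T_\ell v=(v,v')\in\mathbb R^{2d}$. Here $v'$ is obtained from $v$ by replacing $(v_i,v_j)$ with $(v_i\pm v_j,0)$. Stack these $2r$ integer matrices into $T$. For unit $v$ we have $|T_\ell v|^2=2\pm2v_iv_j$, so
$$|Tv|^2=4r,\qquad\sum_\ell|T_\ell v|^4=8r+8g(v). \tag{13}$$
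For an absolute positive integer $c_1$, set $\mu=c_1r^2d^2$ and $\tau=1/(16r^2\mu)$, and define
$$\Sigma=\begin{bmatrix}0&I_d\\-I_d&0\end{bmatrix},\qquad \Omega=\mu\,\mathrm{diag}(\Sigma,2\Sigma,\dots,2r\Sigma),$$
$$\psi_v(t)=\tau(I-e^{-\Omega t})Tv,\qquad\Psi_v=\int_0^\infty e^{-t}\psi_v\psi_v^T\,dt,\qquad q(v)=\|\Psi_v\|_F^2 .$$
Note that $|\psi_v(t)|\le1$ and $q(v)\le1$. Finally, let
$$\gamma=\tau^4/d^2,\qquad q_0=\tau^4(16r^2+12r+6-6/k-3/d^2)\in(0,1).$$

**Lemma 5.** For $c_1$ large enough, $\max_{|v|=1}q(v)\ge q_0+2\gamma$ if $w\ge k$, and $\max_{|v|=1}q(v)\le q_0-2\gamma$ if $w<k$.

*Proof.* Put $h_\ell=T_\ell v$. Block $\ell$ of $\psi_v/\tau$ is $(1-\cos\ell\mu t)h_\ell+(\sin\ell\mu t)\Sigma h_\ell$. A sinusoid of frequency at least $\mu$ integrates against $e^{-t}$ to $O(1/\mu)$. So, up to a Frobenius error $O(|h_\ell||h_{\ell'}|/\mu)$, block $(\ell,\ell')$ of $\Psi_v/\tau^2$ equals
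$$h_\ell h_{\ell'}^T\quad(\ell\ne\ell'),\qquad\tfrac32h_\ell h_\ell^T+\tfrac12\Sigma h_\ell(\Sigma h_\ell)^T\quad(\ell=\ell').$$
Since $h_\ell\perp\Sigma h_\ell$, (13) gives
$$q(v)/\tau^4=|Tv|^4+\tfrac32\sum_\ell|h_\ell|^4+O(r^2/\mu)=16r^2+12r+12g(v)+O(r^2/\mu).$$
Choose $c_1$ so that the error is at most $1/d^2$. The claim follows from $\max12g=6-6/w$ and $6/(k-1)-6/k\ge6/d^2$. ∎

The next proof builds a plant in which hiding the direction $v$ costs $\delta^2-\delta^4q(v)$, up to higher-order terms in a small parameter $\delta$.

**Theorem 3.** Consider rational instances that satisfy Assumption 1 and
$$R=I,\quad\|C\|=1,\quad\tfrac12I\preceq V\preceq2I,\quad\theta_1\lambda\le1,\quad0<\epsilon<1. \tag{14}$$

1. It is strongly NP-hard to decide whether some feasible gain makes $(A+BK,C)$ unobservable.
2. For each fixed $\alpha\in(0,1)$, it is strongly NP-hard to compute $\hat J$ with $\epsilon^{-\alpha}J_2(\lambda)\le\hat J\le J_2(\lambda)$.
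3. The polynomial-time computable number $\hat J=48J_2(0)/\epsilon$ satisfies $48\epsilon^{-1}J_2(\lambda)\le\hat J\le J_2(\lambda)$.

*Proof.* For item 3, (3) and Lemma 1 give $\mathrm{tr}(YM_2)\le\rho(1)\,\mathrm{tr}(Y^0M_2)$. Since $\rho(1)<6$ and $\kappa(M_2)\le8/\epsilon$, we have $48J_2(0)/\epsilon\le J_2(\lambda)\le J_2(0)$, which gives both inequalities. (Here $J_2(0)$ requires one Riccati and one Lyapunov equation, and computability is meant in the usual numerical sense.) We prove items 1 and 2 in four steps.

*Step 1: The instance.* Let $\delta=\gamma/c_2$, where $c_2$ is a sufficiently large absolute integer. The state space is $\mathbb R^d\times\mathbb R^{4rd}\times\mathbb R^d$, with coordinate embeddings $E_1,E_2,E_3$. The matrix $G=\tau(\Omega T)^T$ has full row rank and $\|G\|\le1/4$. Define
$$A_0=-\tfrac12I+E_1GE_2^T+E_2\Omega E_2^T,\qquad A_\star=A_0-\delta^4E_3E_1^T,$$
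$$B=[E_2\ \ \delta^3E_3],\qquad C=[E_2\ \ E_3]^T,\qquad V=-A_\star-A_\star^T,\qquad R=I,$$
$$A=A_\star+\tfrac12BB^T,\qquad Q=\tfrac12V-\tfrac14BB^T,\qquad\lambda=\delta^2-\delta^4q_0 .$$
Then $\|V-I\|\le1/3$, so $Q\succ0$. The pair $(A,B)$ is controllable because $G$ has full row rank. Substitution shows that $P^\star=I/2$ solves the Riccati equation, that $A+BK^\star=A_\star$, and that $Z^\star=I$. Thus $\theta_1\le9/4$, and the conditions in (14) other than the one on $\epsilon$ hold.

*Step 2: Expansion of the loss.* Write $K-K^\star=\begin{bmatrix}K_2\\K_3\end{bmatrix}$, so that
$$A_K:=A+BK=A_0+E_2K_2+\delta^3E_3(K_3-\delta E_1^T). \tag{15}$$
The matrix $Z=V^{1/2}SV^{1/2}$ solves $A_KZ+ZA_K^T+V=0$. The loss is $\mathrm{tr}(K_2ZK_2^T)+\mathrm{tr}(K_3ZK_3^T)$. By Lemma 1, feasible gains have $Z\succeq I/6$, and hence $\|K-K^\star\|_F\le3\delta$.

Consider any gain in this ball, and let $\sigma=\|K_2\|_F$. Both $A_K+A_K^T$ and $A_0+A_0^T$ are $\preceq-I/2$. So both matrices are Hurwitz, and their inverse Lyapunov operators have norm at most $2$. We have
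$$A_K(Z-I)+(Z-I)A_K^T+E_2K_2+K_2^TE_2^T=O(\delta^4).$$
Therefore $Z-I=O(\sigma+\delta^4)$, and replacing $A_K$ by $A_0$ in this equation leaves an error $O(\sigma^2+\delta^4)$.

For a unit vector $v$, set $\xi=E_1v$. Differentiation verifies that $e^{A_0^Tt}\xi=e^{-t/2}(\xi+E_2\psi_v(t))$. The integral solution of the Lyapunov equation now gives
$$\xi^TZ\xi=1+2\,\mathrm{tr}(K_2E_2\Psi_v)+O(|K_2\xi|+\sigma^2+\delta^4). \tag{16}$$

*Step 3: The case $w\ge k$.* Choose $v$ with $q(v)\ge q_0+2\gamma$, and take
$$K_2=-\delta^2\Psi_vE_2^T,\qquad K_3=\delta v\xi^T .$$
This gain lies in the ball of Step 2. By (16), its loss is
$$\delta^2(1-2\delta^2q(v))+\delta^4q(v)+O(\delta^6)\le\lambda .$$
By (15), $A_K\xi=-\xi/2$. Since $C\xi=0$, the closed loop is unobservable and $\xi^TW_\epsilon\xi=\epsilon$. Consequently,
$$|J_2(\lambda)|\ge1/(2\epsilon). \tag{17}$$

*Step 4: The case $w<k$.* We claim that every feasible gain satisfies
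$$|CA_KE_1v|\ge\delta^8\quad\text{for all unit }v. \tag{18}$$
If (18) fails at $v$, then (15) gives $|K_2\xi|\le\delta^8$ and $|K_3\xi-\delta v|\le\delta^5$. We have $Z\succeq\xi\xi^T/(\xi^TZ^{-1}\xi)$, and (16) gives
$$\frac1{\xi^TZ^{-1}\xi}=\xi^TZ\xi+O(\|Z-I\|^2)\ge1-2\sigma\sqrt{q(v)}-O(\sigma^2+\delta^4).$$
The loss is therefore at least
$$\delta^2-2\delta^2\sigma\sqrt{q(v)}+(1-O(\delta))\sigma^2-O(\delta^6)\ \ge\ \delta^2-\delta^4q(v)-O(\delta^5).$$
By Lemma 5, the right side is at least $\lambda+2c_2\delta^5-O(\delta^5)>\lambda$. This contradiction proves (18).

Next, let $\eta=\underline\lambda(W)$, with unit eigenvector $\zeta$, and let $L=2r\mu+2\ge\|A_K\|$. The Lyapunov equation for $W$ yields
$$|C\zeta|^2\le2L\eta,\qquad|WA_K\zeta|\le L\eta+|C\zeta|,\qquad|CA_K\zeta|^2\le2L^2|WA_K\zeta| .$$
Since $\zeta=E_1E_1^T\zeta+C^TC\zeta$ and $|E_1^T\zeta|\ge1-|C\zeta|$, (18) implies $\delta^8\le|CA_K\zeta|+2L|C\zeta|$. If $\eta\le1$, the right side is at most $5L^{3/2}\eta^{1/4}$. In all cases, then,
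$$W_\epsilon\succeq W\succeq\eta_0I,\qquad\eta_0:=\delta^{32}/(625L^6).$$
Thus every feasible closed loop is observable, and
$$|J_2(\lambda)|\le2n/\eta_0. \tag{19}$$

To conclude, set $\epsilon=(\eta_0/(5n))^{\lceil1/(1-\alpha)\rceil}$. Then $\epsilon^{-\alpha}\,2n/\eta_0<1/(2\epsilon)$. By (17) and (19), any $\hat J$ as in item 2 decides whether $w\ge k$. Steps 3 and 4 show that the question in item 1 decides it as well. All dimensions, numerators, and denominators in the instance are bounded by a polynomial in $d$, so the hardness is strong. ∎

**Remark 3.** Item 3 shows that the gain $K^\star$ itself is within a factor $O(1/\epsilon)$ of optimal on the class (14). By item 2, no polynomial-time method improves this exponent unless P = NP. In particular, the stationarity guarantee of [1, Theorem 3] cannot be upgraded to global optimality in polynomial time, unless P = NP.

## V. Examples

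### A. Decoupled Integrators

Take $A=0$ and $B=Q=R=V=I_n$, as in Proposition 1. For $C=[1\ 0\cdots0]$, Theorem 1 gives the exact value $J_1(0)/\rho(\lambda/2)$. The first bound in (4) equals $J_1(0)/(1+n(\rho(\lambda/2)-1))$, which is smaller by a factor that tends to $n$.

For $C=I$, Theorem 1 gives the exact value $\rho(\lambda/(2n))J_2(0)$ at every budget. The numerator of $g_2$ is at least $n^2\sqrt{2\lambda}$, so the second bound in (4) gives no information once $\lambda\ge1/(2n^4)$.

### B. Double Integrator

The first example of [1] has
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad V=I,\quad R=1 .$$
The polynomial $p_z$ is invariant under state feedback, and $z=B$ gives $p_z(s)=2s+1$. Item 4 of Theorem 2 therefore yields, for fixed $\epsilon$,
$$J_2(\lambda)=-\frac{16}{1+2\epsilon}\,\lambda+O(1).$$
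The asymptotic slope of (5) has magnitude $16\kappa(Z^\star)/\epsilon$. At the value $\epsilon=10^{-4}$ used in [1], it exceeds the true magnitude by a factor of more than $10^4$.

### C. Unstable Zero Dynamics

Finally, let
$$A=\begin{bmatrix}0&0\\1&a_0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad V=I,\quad R=1,\quad a_0>0 .$$
Here $p_z(s)=z_1(s-a_0)+z_2$. A vector with $z_1=1$ is minimum phase exactly when $z_2>a_0$, so $\chi=1/(1+a_0^2)$ and
$$\lim_{\lambda\to\infty}\frac{J_2(\lambda)}\lambda=-\frac4{(1+\epsilon)(1+a_0^2)} .$$
The single input must also stabilize the second state, and this can make the factor $\chi$ arbitrarily small.

## References

[1] F. Fotiadis and U. Topcu, "Adversarial observability and performance trade-offs in optimal control," arXiv:2506.19829.

[2] A. Al Maruf and S. Roy, "Observability-blocking control using sparser and regional feedback for network synchronization processes," arXiv:2103.08740.

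[3] A. Moreno and A. Al Maruf, "Observability blocking in a linear synchronization network with partial state measurements," arXiv:2608.25259.

[4] G. Bianchin, P. Frasca, A. Gasparri, and F. Pasqualetti, "The observability radius of networks," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] F. Pasqualetti, S. Zampieri, and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

[6] T. H. Summers, F. L. Cortesi, and J. Lygeros, "On submodularity and controllability in complex dynamical networks," *IEEE Trans. Control Netw. Syst.*, vol. 3, 2016.

[7] K.-K. D. Young, P. V. Kokotović, and V. I. Utkin, "A singular perturbation analysis of high-gain feedback systems," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[8] C. A. Fuchs and C. M. Caves, "Mathematical techniques for quantum communication theory," *Open Syst. Inf. Dyn.*, vol. 3, 1995.

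[9] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

[10] V. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, vol. 35, 1997.

[11] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886.

[12] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636.

[13] R. G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space," *Proc. Amer. Math. Soc.*, vol. 17, 1966.

[14] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, 1970.
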